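# THE COST OF HIDDEN SWITCHES IN TABULAR CONTINUAL REINFORCEMENT LEARNING WITH LATENT FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for learning in recurring environments usually begin by identifying the current environment, which requires announced boundaries, separated environments, and long visits. We determine what switching costs when none of these is available. An oblivious adversary schedules $K$ unknown tabular episodic MDPs over $T$ episodes, using at most $N$ segments. The learner knows $K$, $N$, and $T$, but sees neither identities nor boundaries. Up to factors polynomial in $K$, the size of the MDP, and $\log T$, the expected regret against the best shared Markov policy is $\sqrt T+N$ for arbitrary schedules, and $\sqrt T+T^{1/4}\sqrt N$ when every segment lasts at least two episodes. Both rates are tight up to logarithms on instances with $O(\log T)$ families and states, and no longer fixed minimum duration improves the second. If the families have a common optimal policy, the same bounds control the loss against each episode's own optimum and the final policy's loss on all past episodes. The learners are not computationally efficient.

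## 1 INTRODUCTION

A continual learner must improve in the environment it currently faces while remaining competent in those it faced before. Anonymous (2027) study this problem when several latent families may share one policy. Their method identifies the active family at every boundary and certifies shared updates on stored data. It needs observed boundaries, a separation bound $\Delta_0$, and coverage. Its identification budget is of order $\Delta_0^{-2}$ observations per segment, and unknown boundaries are left open. Yet a shared policy does not consult the identity of its environment. This suggests three questions. *Can a shared policy be learned without identification? What does each hidden switch cost? How long must an environment stay?*

Existing results answer these questions only in part. Nonstationary RL gives regret $\widetilde O(\sqrt{NT})$ for $N$ segments (Wei and Luo, 2021), which is vacuous when segments have constant length. Bounds for adversarial transitions pay for the total deviation from one fixed kernel (Jin et al., 2023), which can be linear in $T$ after one switch. When a hidden family is redrawn every episode, learning requires exponentially many episodes in $K$ (Kwon et al., 2021). Appendix B gives further comparisons.

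**What this paper adds.** For tabular families on an oblivious schedule with a known bound $N$, we find the dependence on $T$ and $N$ that is achievable with polynomial dependence on the other parameters. No separation, coverage, or boundary information is used.

**Contributions.**

1. **Learning without identification.** Regret against the best shared Markov policy is at most a polynomial factor times
$$\sqrt T+N\quad\text{in general},\qquad \sqrt T+T^{1/4}\sqrt N\quad\text{if no segment has length one}\tag{1}$$
(Theorem 1). The first $\sqrt T$ switches therefore leave the stationary rate unchanged. A switch every second episode still permits regret $T^{3/4}$.

2. **Preservation.** When a common optimal policy exists, one final policy is near-optimal on every sufficiently frequent family, however long it has been inactive (Corollary 2).

3. **Matching lower bounds.** Both rates in (1) are necessary up to logarithms, with two actions, $O(\log T)$ families and states, and a common optimal policy (Theorem 3).

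## 2 PROBLEM SETUP

There are $X$ states in layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_H$, and $A\ge2$ actions. A *model* $M$ assigns to each pair $z=(x,a)$ in layer $h<H$ a law $M(\cdot|z)$ on $\mathcal X_{h+1}$. State $x$ pays a known reward $\rho(x)\ge0$, and any choice of one state per layer pays at most 1 in total. Family-dependent initial laws are represented by the first transition. Unknown Bernoulli rewards are represented by recording the latest reward in the state.

Let $\Pi$ be the set of deterministic Markov policies. Write $d_M^\pi(y|x)$ for the probability of visiting a state or pair $y$ when starting from $x$, and $d_M^\pi(y)=d_M^\pi(y|x_0)$. Put
$$V_M^\pi(x)=\sum_{x'}d_M^\pi(x'|x)\rho(x'),\qquad V_M(\pi)=V_M^\pi(x_0).$$

An *instance* consists of $K$ models $\theta=(\theta_1,\dots,\theta_K)$, called families, and a schedule $k_1,\dots,k_T$. A *segment* is a maximal run of equal $k_t$. In episode $t$ the learner chooses $\pi_t$ and sees one trajectory of $M_t=\theta_{k_t}$. After $T$ episodes it reports $\widehat\pi\in\Pi$. With $V_t=V_{M_t}$, define
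$$\mathrm{Reg}=\max_{\pi\in\Pi}\sum_t\big(V_t(\pi)-V_t(\pi_t)\big),\qquad \mathrm{Loss}=\max_{\pi\in\Pi}\sum_t\big(V_t(\pi)-V_t(\widehat\pi)\big)\ge0 .$$
Regret measures performance during learning. Loss measures the final policy on the entire past.

For a measure $q$ and a function $u$, write $qu=\sum_\omega q(\omega)u(\omega)$ and $\|u\|_q=q|u|$. Squared Hellinger distance is $\mathsf H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$.

## 3 ALGORITHM AND NOTATION

We describe a learner for a given prior over instances. The minimax theorem then removes the prior. The learner spends half of its episodes sampling from a frozen posterior over good policies, and acts greedily in the others. Candidate descriptions of the $K$ families determine when the frozen posterior is refreshed.

**References and posterior.** Let $\mathcal M$ be the set of models whose probabilities are multiples of $(XT)^{-2}$. A *reference* is a tuple $R=(R_1,\dots,R_K)\in\Theta=\mathcal M^K$. Set
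$$D=2K^2X^3A^2,\qquad \Lambda=\log\big(8K|\Theta|^2|\Pi|T^4\big)=O\big(KX^2A\log(XT)\big).$$
The prior is supported on instances with $\theta\in\Theta$. The *target* $\tilde\pi$ is a maximizer of $\sum_tV_t$, replaced independently with probability $1/T$ by a uniform element of $\Pi$. Let $\mathcal F_t$ be the learner's information before episode $t$, let $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$, and let $q_t$ be the law of $\tilde\pi$ given $\mathcal F_t$. Then $q_t$ is a martingale and $q_t(\pi)\ge1/(T|\Pi|)$.

**Probes and residuals.** Time is divided into *epochs*, each with a fixed distribution $q$ on $\Pi$. With probability $1/2$ an episode is a *probe*, which runs $\pi_t\sim q$. Its record $o_t$ is the policy together with the trajectory. Other episodes have record $\bot$. Let $M^q$ be the law of the record in model $M$. Define
$$\eta(M,R)=\min_j\mathsf H^2(M^q,R_j^q),$$
$$\mathrm{res}(M,R)=\max\big\{M^qg:\ |g|\le1,\ \ M^q(g^2)\le4\eta(M,R),\ \ R_j^qg=0\ \text{for all }j\big\}.\tag{2}$$
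Fix a maximizer $g_{M,R}$. The residual lies in $[0,1]$ and measures how far $M^q$ is from the linear span of the reference laws.

**Tests.** Let $o_1,\dots,o_n$ be the records of the current epoch so far. Let $\mathrm{Lik}(R)$ be their largest likelihood under $R$ over schedules with at most $N$ segments. The *likelihood test* refutes $R$ if
$$\mathrm{Lik}(R)<e^{-2N\Lambda}\max_{R'\in\Theta}\mathrm{Lik}(R').$$

When segments are promised to have length at least two, we add *moment tests*. For each $M\in\mathcal M$, put $Y_t=g_{M,R}(o_t)/2$ and $C_t=\sqrt{1-Y_t^2}$. Compute
$$Z_0=\sum_{t=2}^{n-1}\big(Y_{t-1}Y_t+Y_tY_{t+1}-Y_{t-1}Y_{t+1}\big),\tag{3}$$
$$Z_b=\sum_{J}\Big[\prod_{t\in J}C_t-\mathrm{Re}\prod_{t\in J}(C_t+\mathrm iY_t)\Big]\qquad(1\le b\le T),\tag{4}$$
where $J$ ranges over the completed blocks $\{1,\dots,b\},\{b+1,\dots,2b\},\dots$. The reference is refuted if any of these statistics exceeds $W=3\sqrt{T\Lambda}$. Refutation is permanent.

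**Features and stability.** Let $\mathcal L_R\subset\mathbb R^\Pi$ be spanned by the constants and the functions
$$\pi\mapsto d^\pi_{R_i}(z)\,d^\pi_{R_j}(y|x),$$
where $z$ is a pair, $x$ is a state, and $y$ is a state or pair. Its dimension $d$ is at most $D$. Taking determinants in a fixed basis of $\mathcal L_R$, define
$$\Psi_R(q)=\max_{\text{bases }v_1,\dots,v_d}\Big\{2\log|\det(v_1,\dots,v_d)|-\sum_{i,\pm}\log q\big(2|v_i|\pm v_i\big)\Big\}.\tag{5}$$
The objective is invariant under rescaling each $v_i$. By compactness we may fix a maximizer with $\|v_i\|_q=1$. Put $w_{i,\pm}=2|v_i|\pm v_i$ and $\Gamma_R=2\sum_i|v_i|$. Reference $R$ is *stable* at time $t$ if
$$\big|q_tw_{i,\pm}/qw_{i,\pm}-1\big|\le\gamma:=1/(8D)\qquad\text{for all }i,\pm .$$

**Algorithm 1** Frozen posterior probes with greedy play

Start with the pool $\mathcal S=\Theta$ and $q=q_1$. For $t=1,\dots,T$:

1. If more than half of $\mathcal S$ is refuted, remove the refuted references and begin a new *phase* and epoch with $q=q_t$. Otherwise, if more than a quarter of $\mathcal S$ is unstable, begin a new epoch with $q=q_t$.
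2. With probability $1/2$, probe. Otherwise play a maximizer of $\mathbb E_tV_t$.
3. Apply the tests to the current epoch's records.

Report a maximizer of $\mathbb E_{T+1}\sum_tV_t$. If the pool becomes empty, play arbitrarily in the remaining episodes.

Call a member of $\mathcal S$ *usable* if it is stable and unrefuted. Step 1 keeps at least a quarter of the pool usable.

## 4 ASSUMPTIONS

**Assumption 1** (Oblivious recurrence)**.** *The families and schedule are fixed before interaction. There are at most $N\le T$ segments, and the learner knows $K$, $N$, and $T\ge2$.*

Families may be arbitrarily similar, appear late, or disappear permanently.

**Assumption 2** (No single-episode segment)**.** *Every segment lasts at least two episodes.*

This assumption is needed only for the second rate in (1). The learner is not told which episodes belong together.

## 5 MAIN RESULTS

**Theorem 1** (Regret and final loss)**.** *There is an absolute constant $c_0$ for which the following hold.*

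*(i) **Arbitrary schedules.** Some learner satisfies, on every instance obeying Assumption 1,*
$$\mathbb E[\mathrm{Reg}+\mathrm{Loss}]\le c_0D^6\Lambda^3\big(\sqrt T+N\big).$$

*(ii) **Segments of length at least two.** Some learner satisfies, on every instance obeying Assumptions 1 and 2,*
$$\mathbb E[\mathrm{Reg}+\mathrm{Loss}]\le c_0D^6\Lambda^3\big(\sqrt T+T^{1/4}\sqrt N\big).$$

Since $\mathrm{Loss}\ge0$, these are regret bounds, and they require no compatibility among families. The proof is in Appendix C.1.

**Why a geometric mean appears.** We approximate each family's value function by an element of $\mathcal L_R$. The error is a product of two distances: the distance to the nearest reference model, and the distance to the span of the reference models. Informally, the squares of the first sum to $N$, the cost of describing a schedule. The squares of the second sum to $\sqrt T$, the noise level of the moment tests. Their product sums to $(N\sqrt T)^{1/2}$.

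Let $\mathrm{gap}_k(\pi)=\max_{\pi'}V_{\theta_k}(\pi')-V_{\theta_k}(\pi)$, and let $T_k$ be the number of episodes of family $k$.

**Corollary 2** (Compatible families)**.** *In either part of Theorem 1, let $\mathcal B$ be the stated bound. If one policy in $\Pi$ is optimal from $x_0$ in every family, the same learner satisfies*
$$\mathbb E\sum_t\mathrm{gap}_{k_t}(\pi_t)+\sum_kT_k\,\mathbb E\,\mathrm{gap}_k(\widehat\pi)\le\mathcal B .$$
*In particular, $\mathbb E\,\mathrm{gap}_k(\widehat\pi)\le\mathcal B/T_k$ for every encountered family.*

**Theorem 3** (Necessary cost of switching)**.** *Fix an integer $r\ge2$. For all sufficiently large $T$ and all $1\le N\le T$, there are problems with $A=2$ and $K,X=O(\log T)$ in which every learner, even one using randomized history-dependent policies, has*

*(a) expected regret $\Omega\big((\sqrt T+N)/\log T\big)$ on some instance obeying Assumption 1;*

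*(b) expected regret $\Omega_r\big((\sqrt T+T^{1/4}\sqrt N)/(\log T)^{1+r/4}\big)$ on some such instance whose segments all last at least $r$ episodes.*

*In these instances one policy is optimal at every state of every family.*

The proofs are in Appendices C.2 and C.3. At these problem sizes the prefactor in Theorem 1 is polylogarithmic, so the bounds match up to logarithms. Table 1 compares the rates.

| Segments $N$ | $1$ | $T^{1/2}$ | $T^{3/4}$ | $T/2$ |
|---|---|---|---|---|
| Wei and Luo (2021) | $T^{1/2}$ | $T^{3/4}$ | $T^{7/8}$ | $T$ |
| Theorem 1(i) | $T^{1/2}$ | $T^{1/2}$ | $T^{3/4}$ | $T$ |
| Theorem 1(ii) | $T^{1/2}$ | $T^{1/2}$ | $T^{5/8}$ | $T^{3/4}$ |

Table 1: Regret for recurring families with a common optimal policy, where the benchmarks coincide. The first row also holds without recurrence or compatibility.

**Scope.** The polynomial prefactor is large and has not been optimized. Tightness concerns bounds polynomial in $K$ and $X$, and does not exclude better rates with exponential prefactors. When families conflict, the benchmark is the best shared policy rather than each family's own optimum.

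## 6 CONCLUSION AND LIMITATIONS

Recurring tabular families can share a learned policy without being identified. The cost of hidden switches is additive, and excluding single-episode segments lowers it from $N$ to $T^{1/4}\sqrt N$ once $N>\sqrt T$. Continuous states, adaptive adversaries, unknown $N$, and efficient computation are not covered.

## REFERENCES

Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, and C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NeurIPS*, 2013.

Anonymous. Policy improvement and preservation in continual reinforcement learning with latent families. Under review at *ICLR*, 2027.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.

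E. Brunskill and L. Li. Sample complexity of multi-task reinforcement learning. *UAI*, 2013.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, and H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. *NeurIPS*, 2023.

N. Kallus and M. Uehara. Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*, 2020.

C. Kausik, K. Tan, and A. Tewari. Learning mixtures of Markov chains and MDPs. *ICML*, 2023.

J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. *NeurIPS*, 2021.

J. Kwon, S. Mannor, C. Caramanis, and Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389, 2024.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

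Q. Nguyen and N. Mehta. Adversarial online multi-task reinforcement learning. *ALT*, 2023.

Y. Rabani, L. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. *ICML*, 2021.

C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*, 2021.

## APPENDIX/PROOF ROADMAP

Appendix A outlines the argument, and Appendix B discusses its antecedents. Appendix C proves the main statements from four lemmas, which are proved in Appendix D.

## A INGREDIENTS AND PROOF IDEAS

**Few refreshes.** While a reference is stable, a small reweighting of $q$ reproduces the current posterior on its features. Greedy play therefore compensates for the stale probes. The potential (5) bounds the number of epochs (Lemma 4).

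**Approximate linearity.** A family with small residual has nearly linear value as a function of the reference features, including at policies that are rarely probed (Lemma 5).

**Testing without boundaries.** If every episode has a neighbor in its own segment, the means $s_t=\mathbb EY_t$ satisfy $(s_t-s_{t-1})(s_t-s_{t+1})=0$. Hence (3) estimates $\sum s_t^2$. Statistic (4) accumulates weak signals over longer segments, and stays bounded on blocks occupied by noisy families (Lemma 6).

**Hiding the evidence.** The lower bound uses families that reveal nothing about a key unless the key is played or a lock is entered twice in one segment (Lemma 7). About $N\varepsilon^2$ double entries are hidden in background noise of size $\sqrt T$, while regret is about $N\varepsilon$.

## B RELATED WORK

**Recurring tasks.** Brunskill and Li (2013), Nguyen and Mehta (2023), and Anonymous (2027) use separation and observed boundaries to recognize tasks. This lets them serve conflicting tasks with different policies. The last also treats continuous states and protects inactive families at every update. Our preservation guarantee concerns the final policy.

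**Latent and adversarial dynamics.** For a family drawn independently each episode, Kwon et al. (2021, 2024) give lower and upper bounds exponential in $K$. Adversarial transitions admit sublinear regret when the kernels are revealed (Abbasi-Yadkori et al., 2013), but are exponentially hard from trajectories alone (Tian et al., 2021). Our lock follows Kwon et al. (2021), and Theorem 3(a) is essentially a consequence of their construction. Part (b) adds rare entries and background noise.

**Techniques.** Passing from Bayesian to worst-case regret follows Bubeck et al. (2015), and charging regret to information follows Russo and Van Roy (2016). Potential (5) modifies the determinant construction of barycentric spanners (Awerbuch and Kleinberg, 2004). Phases use halving (Littlestone, 1988), and Lemma 5 starts from a doubly robust identity (Kallus and Uehara, 2020). That paired observations reveal the span of mixture components is used by Rabani et al. (2014) and Kausik et al. (2023). Statistics (3) and (4) test this span when the pairing is hidden.

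## C PROOFS OF THE MAIN RESULTS

### C.1 Proof of Theorem 1

Put $\Xi=20N\Lambda$ in case (i), where only the likelihood test is used. Put $\Xi=124K\Lambda T^{1/4}\sqrt N$ in case (ii).

**Reduction to a prior.** Rounding a model to $\mathcal M$ changes each episode's law by at most $T^{-2}$ in total variation. It changes the law of the whole interaction by at most $1/T$, and hence changes $\mathbb E[\mathrm{Reg}+\mathrm{Loss}]$ by $O(1)$. We may therefore assume $\theta\in\Theta$.

There are now finitely many instances and finitely many deterministic learners playing in $\Pi$. By von Neumann's minimax theorem, it suffices to bound Algorithm 1 in expectation under an arbitrary prior on the permitted instances. Comparing with $\tilde\pi$ instead of the maximizer changes this expectation by at most 2. By Lemma 6, the pool becomes empty with probability at most $1/T$, so subsequent episodes contribute at most 1 to expected regret.

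**One episode.** Fix a usable $R$ and write $\Gamma=\Gamma_R$. Lemma 5 gives $\ell_t\in\mathcal L_R$ with
$$|V_t-\ell_t|\le e_t\Gamma,\qquad e_t=2X^2A\,\mathrm{res}(M_t,R).$$
Let $\nu$ be the distribution from Lemma 4(ii). Since $\nu\ge q/2$, it is an equal mixture of $q$ and another distribution. The greedy policy is at least as good as the latter, so $\mathbb E_tV_t(\pi_t)\ge\mathbb E_t\nu V_t$. Using $\nu\ell_t=q_t\ell_t$ and $\nu\Gamma\le3D$,
$$\mathbb E_t[V_t(\tilde\pi)-V_t(\pi_t)]\le\sum_\pi q_t(\pi)\Delta_\pi(\pi)+\mathbb E_t\big[(\Gamma(\tilde\pi)+3D)e_t\big],$$
where $\Delta_\pi=\mathbb E_t[\ell_t\,|\,\tilde\pi=\pi]-\mathbb E_t\ell_t\in\mathcal L_R$.

Let $I_t(\pi)$ be the KL divergence of the law of everything observed in episode $t$ given $(\mathcal F_t,\tilde\pi=\pi)$ from its law given $\mathcal F_t$. Put $\Delta'_\pi=\mathbb E_t[V_t\,|\,\tilde\pi=\pi]-\mathbb E_tV_t$. The observable
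$$\mathbf 1\{\text{probe}\}\cdot\operatorname{sgn}\Delta'_\pi(\pi_t)\cdot(\text{return})\in[-1,1]$$
has means differing by $\|\Delta'_\pi\|_q/2$ under these two laws. Pinsker's inequality gives $\|\Delta'_\pi\|_q\le3\sqrt{I_t(\pi)}$. Since $q\Gamma\le2D$,
$$\|\Delta_\pi\|_q\le3\sqrt{I_t(\pi)}+2D\big(\mathbb E_t[e_t\,|\,\tilde\pi=\pi]+\mathbb E_te_t\big).$$
Lemma 4 gives $\Delta_\pi(\pi)\le\Gamma(\pi)\|\Delta_\pi\|_q$ and $q_t\Gamma\le3D$. Therefore
$$\mathbb E_t[V_t(\tilde\pi)-V_t(\pi_t)]\le\mathbb E_t\Big[3\Gamma(\tilde\pi)\sqrt{I_t(\tilde\pi)}+3D\big(\Gamma(\tilde\pi)+3D\big)e_t\Big].\tag{6}$$

**One epoch.** Consider an epoch starting at time $\sigma$. Average (6) over usable references. The result is at most $4/|\mathcal S|$ times the sum of the right side over unrefuted members of $\mathcal S$. Membership of $t$ in the epoch and refutation before $t$ are $\mathcal F_t$-measurable, so the tower property removes $\mathbb E_t$ when we sum over the epoch.

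For each $R\in\mathcal S$, the function $\Gamma_R$ is $\mathcal F_\sigma$-measurable and $\mathbb E_\sigma\Gamma_R(\tilde\pi)\le2D$. Bayes' rule gives
$$\mathbb E\Big[\sum_{t\ge\sigma}I_t(\tilde\pi)\,\Big|\,\mathcal F_\sigma,\tilde\pi\Big]=\mathbb E\Big[\log\frac{q_{T+1}(\tilde\pi)}{q_\sigma(\tilde\pi)}\,\Big|\,\mathcal F_\sigma,\tilde\pi\Big]\le\Lambda .$$
By Cauchy–Schwarz, the conditional mean of $\sum_t\sqrt{I_t(\tilde\pi)}$ is at most $\sqrt{T\Lambda}$.

Next condition on $\mathcal F_\sigma$, $\tilde\pi$, and the instance. By Lemma 6, the residuals of the epoch's episodes that begin with $R$ unrefuted have expected sum at most $\Xi+2$. One extra unit covers the last such episode, and another covers the failure event.

The epoch's expected regret given $\mathcal F_\sigma$ is thus $O(D\sqrt{T\Lambda}+D^2X^2A\,\Xi)$. The expected number of epochs is $O(D^3\Lambda^2)$ by Lemma 4(iii). Since $KX^2A\le D$, this proves the bound for $\mathrm{Reg}$.

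**The final policy.** The reported policy minimizes posterior expected loss, so it suffices to exhibit one good reporting rule.

In each epoch, Lemma 4(i) and Hahn–Banach give functions $\zeta_{R,\pi}$ on $\Pi$ with $|\zeta_{R,\pi}|\le\Gamma_R(\pi)$ and $u(\pi)=q(\zeta_{R,\pi}u)$ for all $u\in\mathcal L_R$. Applying this to $\ell_t$ yields
$$|q(\zeta_{R,\pi}V_t)-V_t(\pi)|\le3D\,\Gamma_R(\pi)e_t .$$
Let $\widehat V_t(\pi)$ be the average over usable $R$ of $2\cdot\mathbf 1\{\text{probe}\}\,\zeta_{R,\pi}(\pi_t)\cdot(\text{return})$. Given the past and the instance, its mean is the corresponding average of $q(\zeta_{R,\pi}V_t)$. Also $|\widehat V_t|\le2\bar\Gamma$, where $\bar\Gamma=\frac4{|\mathcal S|}\sum_{R\in\mathcal S}\Gamma_R$.

Apply Azuma–Hoeffding and Lemma 6 in each epoch, with a union bound over $\Pi$. With probability at least $1-2/T$, every $\pi$ satisfies
$$\Big|\sum_t\big(\widehat V_t(\pi)-V_t(\pi)\big)\Big|\le U(\pi):=\big(3\sqrt{T\Lambda}+6DX^2A(\Xi+1)\big)\sum_{\text{epochs}}\bar\Gamma(\pi).$$
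On this event, a maximizer of $\sum_t\widehat V_t-U$ loses at most $2U(\tilde\pi)$ relative to $\tilde\pi$. The failure event contributes at most 2. Each epoch has $\mathbb E_\sigma\bar\Gamma(\tilde\pi)\le8D$, so Lemma 4(iii) bounds $\mathbb EU(\tilde\pi)$ by the claimed order. □

### C.2 Proof of Corollary 2

The common optimal policy maximizes $\sum_tV_t$. Hence $\mathrm{Reg}=\sum_t\mathrm{gap}_{k_t}(\pi_t)$ and $\mathrm{Loss}=\sum_kT_k\,\mathrm{gap}_k(\widehat\pi)$. Every term is nonnegative, and Theorem 1 applies. □

### C.3 Proof of Theorem 3

A two-armed Bernoulli bandit is a one-segment instance and forces regret $\Omega(\sqrt T)$ (Auer et al., 2002). This settles both parts for $N<\sqrt T$.

Assume $N\ge\sqrt T$. Use the families of Appendix D.4 with $m=\lceil\log_2(8T)\rceil$ and a uniformly random key $u^*$. Condition on the learner's random seed. Its past observations then determine the word $u_t\in\{0,1\}^m$ that it would play if it stayed inside the lock throughout episode $t$. Its regret is
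$$\varepsilon\sum_t\mathbf 1\{k_t=0,\ u_t\ne u^*\}.\tag{7}$$
In the *muted* experiment, lock family 0 exits instead of collecting its reward. The real and muted experiments agree until some $u_t$ equals $u^*$, so this event has the same probability in both.

**(a)** Take $\varepsilon=1$. Draw the first $N-1$ families independently and uniformly from the lock families, then use the background family. By Lemma 7, the muted observations are independent of $u^*$. The key is therefore played with probability at most $T2^{-m}\le1/8$. By Chebyshev's inequality, family 0 occurs at least $N/(2(m+1))$ times with probability $1-o(1)$. Equation (7) gives the claim.

**(b)** Divide time into slots of $r$ episodes. Leftover episodes extend the last slot and are ignored below. Independently, each slot uses a uniform lock family with probability $p=N/(4T)$, and the background family otherwise. Set
$$\varepsilon^2=\frac{\sqrt T}{4Nr^2(m+3)^{r/2}}\le1 .$$
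In the *null* experiment, each entry during a lock slot instead receives an independent uniform exit step in $\{1,\dots,m+1\}$. Null observations are independent of $u^*$, so the key is played with probability at most $1/8$.

Fix the key and the observations before a slot. By Lemma 7, the muted and null laws agree on every outcome sequence with at most one entry, even when words are chosen adaptively. Their $L_1$ distance is therefore at most $2p\binom r2\varepsilon^2\le pr^2\varepsilon^2$.

The background family gives every outcome sequence null probability at least $\frac12(m+3)^{-r}$. Hence, for this slot,
$$\mathrm{KL}(\text{muted}\,\|\,\text{null})\le\chi^2\le2(m+3)^r(pr^2\varepsilon^2)^2=\frac1{128T}.$$
By the chain rule and Pinsker's inequality, the two experiments differ by at most $1/16$ in total variation. In the real experiment the key is thus played with probability at most $3/16$.

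The number of segments is at most one plus twice the number of lock slots. By Chebyshev's inequality, with probability $1-o(1)$ this is at most $N$, and family 0 occupies at least $N/(8(m+1))$ episodes. With probability at least $1/2$, the schedule is therefore permitted and (7) is at least $\varepsilon N/(8(m+1))$.

Regret is always nonnegative. After averaging over the seed, some permitted instance has expected regret at least
$$\frac{\varepsilon N}{16(m+1)}=\Omega_r\big(T^{1/4}\sqrt N\,(\log T)^{-1-r/4}\big).\qquad\square$$

## D SUPPORTING THEORETICAL RESULTS

### D.1 Stability of the probe distribution

**Lemma 4.** *In every epoch and for every reference $R$:*

*(i) $q\Gamma_R\le2D$, and $|u|\le\|u\|_q\Gamma_R$ for all $u\in\mathcal L_R$.*

*(ii) If $R$ is stable at time $t$, then $q_t\Gamma_R\le3D$. Moreover, some distribution $\nu$ with $q/2\le\nu\le3q/2$ satisfies $\nu u=q_tu$ for all $u\in\mathcal L_R$.*

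*In addition, (iii) the expected number of epochs is $O(D^3\Lambda^2)$.*

*Proof.* **(i)** The first claim follows from $\|v_i\|_q=1$. If $\|u\|_q=1$, then
$$q(2|u|+u)\cdot q(2|u|-u)=4-(qu)^2\in[3,4].$$
Write $u=\sum_ia_iv_i$. Replacing $v_i$ by $u$ multiplies the determinant by $a_i$, so maximality in (5) gives $a_i^2\le4/3$. Thus $|a_i|\le2\|u\|_q$ for every $u\in\mathcal L_R$, which proves the second claim.

**(ii)** We have $|v_i|=(w_{i,+}+w_{i,-})/4$ and $v_i=(w_{i,+}-w_{i,-})/2$. Stability gives $q_t|v_i|\le1+\gamma$ and $|q_tv_i-qv_i|\le2\gamma$. Hence $q_t\Gamma_R\le3D$, and
$$|q_tu-qu|\le4D\gamma\|u\|_q=\|u\|_q/2\qquad(u\in\mathcal L_R).$$
By Hahn–Banach, some $\psi$ with $|\psi|\le1/2$ satisfies $q(\psi u)=q_tu-qu$ on $\mathcal L_R$. Take $\nu=(1+\psi)q$. It has mass one because $\mathcal L_R$ contains the constants.

**(iii)** Let an epoch occupy episodes $\sigma,\dots,\sigma'-1$, and put $y_{i,\pm}=q_{\sigma'}w_{i,\pm}/q_\sigma w_{i,\pm}$. Optional stopping gives $\mathbb E_\sigma y_{i,\pm}=1$. Evaluating (5) at the old basis gives
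$$\Psi_R(q_{\sigma'})-\Psi_R(q_\sigma)\ge-\sum_{i,\pm}\log y_{i,\pm}.$$
The function $y-1-\log y$ is nonnegative, and is at least $\gamma^2/4$ when $|y-1|>\gamma$. Therefore
$$\mathbb E_\sigma[\Psi_R(q_{\sigma'})-\Psi_R(q_\sigma)]\ge\tfrac{\gamma^2}4\,\Pr(R\text{ is unstable at }\sigma'\mid\mathcal F_\sigma).$$
Any two posteriors are within a factor $T|\Pi|$ pointwise, so $\Psi_R$ varies by at most $2D\Lambda$.

Sum over the epochs of one phase and average over its pool. Every epoch but the last ends with over a quarter of the pool unstable. A phase thus contains at most $1+32D\Lambda/\gamma^2$ epochs in expectation. Each new phase halves the pool, so there are at most $1+\log_2|\Theta|\le\Lambda$ phases with a nonempty pool. □

### D.2 Small residual implies nearly linear value

**Lemma 5.** *For every $M$ and $R$, $\mathrm{res}(M,R)\le5\eta(M,R)$. Moreover, some $\ell\in\mathcal L_R$ satisfies*
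$$|V_M(\pi)-\ell(\pi)|\le2X^2A\,\mathrm{res}(M,R)\,\Gamma_R(\pi)\qquad(\pi\in\Pi).$$

*Proof.* Let $B=R_j$ attain $\eta=\eta(M,R)$, and let $\mathcal G=\{g:|g|\le1,\ M^q(g^2)\le4\eta\}$. Put $\xi=\sqrt{M^q}-\sqrt{B^q}$, so that $M^q-B^q=2\xi\sqrt{M^q}-\xi^2$. For $g\in\mathcal G$, Cauchy–Schwarz gives
$$(M^q-B^q)g\le2\sqrt\eta\sqrt{4\eta}+\eta=5\eta .$$
This proves the first claim.

**A signed approximation.** There is $Q=\sum_i\alpha_iR_i^q$, with real coefficients, such that
$$|(Q-M^q)g|\le\mathrm{res}(M,R)\qquad(g\in\mathcal G).\tag{8}$$
If $\eta=0$, take $Q=B^q$. Otherwise $\mathcal G$ is the unit ball of a norm. The restriction of $M^q$ to the common kernel of the $R_i^q$ has norm $\mathrm{res}(M,R)$. Extend it with the same norm. The difference between $M^q$ and this extension vanishes on the common kernel, so it is the required combination.

**A product formula.** Put $\widehat d^\pi=\sum_i\alpha_id_{R_i}^\pi$, and define the flow defect
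$$\delta^\pi(x)=\widehat d^\pi(x)-\mathbf 1\{x=x_0\}-\sum_z\widehat d^\pi(z)M(x|z).$$
As functions of $\pi$, both $\widehat d^\pi(x)$ and $\delta^\pi(x)$ are linear combinations of the $d^\pi_{R_i}(z)$. Hence
$$\ell(\pi)=\sum_x\widehat d^\pi(x)\rho(x)-\sum_x\delta^\pi(x)V_B^\pi(x)\quad\text{and}\quad u_{x,z}(\pi)=\delta^\pi(x)\,d_B^\pi(z|x)$$
belong to $\mathcal L_R$.

Bellman's equation gives $\sum_x\delta^\pi(x)V_M^\pi(x)=\sum_x\widehat d^\pi(x)\rho(x)-V_M(\pi)$. Therefore
$$V_M(\pi)-\ell(\pi)=\sum_x\delta^\pi(x)\big(V_B^\pi(x)-V_M^\pi(x)\big).$$
Let $\tau_z$ be the total variation distance between $M(\cdot|z)$ and $B(\cdot|z)$. Unrolling the two Bellman equations along $B$ gives $|V_B^\pi(x)-V_M^\pi(x)|\le\sum_zd_B^\pi(z|x)\tau_z$. By Lemma 4(i),
$$|V_M(\pi)-\ell(\pi)|\le\Gamma_R(\pi)\sum_{x,z}\tau_z\|u_{x,z}\|_q .\tag{9}$$

**Bounding each term.** Fix $z$ and a state $x$ in layer $h$. On a probe with policy $\pi$, states $x_i$, and pairs $z_i$, define
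$$g=\tau_z\operatorname{sgn}(\delta^\pi(x))\,d_B^\pi(z|x)\big(\mathbf 1\{x_h=x\}-M(x|z_{h-1})\big).$$
The subtracted term is omitted when $h=0$, and $g(\bot)=0$. Then $|g|\le1$ and
$$(Q-M^q)g=\tfrac12\tau_z\|u_{x,z}\|_q .$$

We check that $g\in\mathcal G$. Let $G=\tau_z^2d_B^\pi(z|x)\mathbf 1\{x_h=x\}$ on probes, and $G(\bot)=0$. A Bernoulli variance is at most its mean, so $M^q(g^2)\le M^qG$. Since $M^q\le2B^q+2\xi^2$ and $0\le G\le1$,
$$M^q(g^2)\le2B^qG+2\eta\le2\tau_z^2p_B+2\eta ,$$
where $p_B$ is the probability under $B$ of a probe that visits $z$.

Define $p_M$ likewise, and let $\beta=\sum_{x'}\sqrt{M(x'|z)B(x'|z)}$. Coarsen the record to the successor of $z$ on such probes. Data processing and the standard inequality $\tau_z^2\le1-\beta^2$ give
$$\eta\ge p_M+p_B-2\beta\sqrt{p_Mp_B}\ge p_B(1-\beta^2)\ge p_B\tau_z^2 .$$
Thus $M^q(g^2)\le4\eta$. By (8), each of the at most $X^2A$ terms in the sum in (9) is at most $2\,\mathrm{res}(M,R)$. □

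### D.3 Unrefuted references have small cumulative residual

Number an epoch's episodes from 1, and condition on the instance, the target, and the information at its start. Its records are an initial part of an independent sequence $o_t\sim M_t^q$. For the analysis, generate this sequence through the last episode of the run.

**Lemma 6.** *With conditional probability at least $1-T^{-2}$, the epoch's tests do not refute $\theta$, and every $R$ that is unrefuted after $n$ episodes satisfies*
$$\sum_{t\le n}\mathrm{res}(M_t,R)\le\Xi,$$
*simultaneously for all $n$. Here $\Xi=20N\Lambda$ with the likelihood test alone. Under Assumption 2, with the moment tests added, $\Xi=124K\Lambda T^{1/4}\sqrt N$.*

*Proof.* **Likelihood test.** Fix $n$, $R$, and a schedule $j_1,\dots,j_n$ with at most $N$ segments. Let $L$ be its likelihood and $L^*$ the true likelihood. With $h_t=\mathsf H^2(M_t^q,R_{j_t}^q)$,
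$$\mathbb E\sqrt{L/L^*}=\prod_t(1-h_t/2)\le e^{-\sum_th_t/2}.$$
Markov's inequality gives
$$\log(L/L^*)\le2N\Lambda-\sum_th_t\tag{10}$$
except with probability $e^{-N\Lambda}$. There are at most $T|\Theta|(KT)^N$ choices, so (10) holds for all of them except with probability $1/(8T^2)$.

Since $\mathrm{Lik}(\theta)\ge L^*$, inequality (10) shows that $\theta$ passes. Any reference that passes has $\mathrm{Lik}(R)\ge e^{-2N\Lambda}L^*$, and hence
$$\sum_{t\le n}\eta(M_t,R)\le4N\Lambda .\tag{11}$$
Lemma 5 now gives the first value of $\Xi$.

**Concentration of the moment tests.** Changing one record changes $Z_0$ by at most 3, because each $Y_t\in[-\frac12,\frac12]$ occurs in at most six products. It changes $Z_b$ by at most 3, because $|C_t+\mathrm iY_t|=1$ and each block's term lies in $[-1,2]$.

By McDiarmid's inequality, each statistic is within $W$ of its mean except with probability $2e^{-2\Lambda}$. A union bound over $R,M,b,n$ costs at most $1/(2T^2)$. Work on the resulting event, where every statistic of an unrefuted reference has mean at most $2W$.

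**The triple statistic.** Fix $R$ and $M$, and put $s_t=\mathbb EY_t$ and $c_t=\mathbb EC_t\ge\sqrt3/2$. These depend on $t$ only through $k_t$. By Assumption 2, $(s_t-s_{t-1})(s_t-s_{t+1})=0$ for $1<t<n$. Independence gives $\mathbb EZ_0=\sum_{t=2}^{n-1}s_t^2$. For unrefuted $R$,
$$\sum_{t\le n}s_t^2\le2W+\tfrac12\le3W .\tag{12}$$

**The block statistic.** Write $c_t+\mathrm is_t=a_te^{\mathrm i\vartheta_t}$, with $c_t\le a_t\le1$ and $|\vartheta_t|<\pi/2$. The mean of block $J$ in (4) is
$$\Big(\prod_Jc_t-\prod_Ja_t\Big)+\Big(\prod_Ja_t\Big)\Big(1-\cos\sum_J\vartheta_t\Big).\tag{13}$$
For $R=\theta$, every $s_t$ vanishes. All statistics then have mean zero, so $\theta$ passes.

In general, the second term of (13) is nonnegative. The first is at least
$$-\sum_J(a_t-c_t)=-\sum_J\frac{s_t^2}{a_t+c_t}\ge-\sum_Js_t^2 .$$

Now take $M=\theta_k$, and write $f=\mathrm{res}(M,R)$ and $\eta=\eta(M,R)$. We may assume $f>0$, so that $\eta>0$. Suppose $b\eta\le1/4$, and consider a block lying inside a segment of family $k$. There $s_t=f/2$, and
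$$a_t\ge c_t\ge1-\mathbb EY_t^2\ge1-\eta,\qquad f/2\le\sin\vartheta_t\le\vartheta_t\le\tan\vartheta_t\le f/\sqrt3 .$$
Thus $\prod_Ja_t\ge3/4$. Since $f\le5\eta$, also $b\vartheta_t\le1$. Using $1-\cos v\ge v^2/3$ on $[0,1]$, the second term of (13) is at least $b^2f^2/16$.

If there are $n_b$ such blocks and $R$ is unrefuted, then $\mathbb EZ_b\le2W$ and (12) give
$$n_b\,b^2f^2\le80W .\tag{14}$$

**Choosing the scale.** Suppose family $k$ occupies $n_k\ge1$ of the first $n$ episodes. Put $\bar b=\min\{1/(4\eta),\,n_k/(4N)\}$. By (11), $n_k/\bar b\le16N\Lambda$.

If $\bar b<1$, then $n_k\le16N\Lambda$, and (12) gives $(n_kf)^2\le12Wn_k\le192WN\Lambda$.

Otherwise take $b=\lfloor\bar b\rfloor\ge\bar b/2$. A run of $l$ episodes contains at least $l/b-2$ complete blocks, so $n_b\ge n_k/b-2N\ge n_k/(2b)$. By (14),
$$(n_kf)^2\le160W\,n_k/b\le5120\,WN\Lambda .$$

In both cases $n_kf\le124\Lambda T^{1/4}\sqrt N$. Summing over the $K$ families completes the proof. □

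### D.4 The lock families

Each layer $1,\dots,m+2$ has an inside state and an outside state. Outside states lead to outside states. Only the inside state of layer $m+2$ pays, and its reward is 1. A trajectory's states are determined by its first outside layer, if any, so there are $m+3$ outcomes. The *background family* ignores actions and makes these outcomes equally likely.

Fix a key $u^*\in\{0,1\}^m$ and $\varepsilon\in(0,1]$. *Lock family* $j\in\{0,\dots,m\}$ enters the inside state of layer 1 with probability $\varepsilon$, whatever the action. At the inside state of layer $h\le m$, it behaves as follows:

- If $h<j$, it stays inside.
- If $h=j$, it stays inside exactly when the action differs from $u^*_h$.
- If $h>j$, it stays inside exactly when the action equals $u^*_h$.

From the inside state of layer $m+1$, only family 0 stays inside. After an entry, the *exit step* is the layer $h\le m$ from which the family leaves, or $m+1$ if it reaches that layer inside.

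**Lemma 7.** *For every word $u\in\{0,1\}^m$, the exit steps of the $m+1$ lock families form a permutation of $1,\dots,m+1$. Family 0 has value $\varepsilon\mathbf 1\{u=u^*\}$, and the value of every other family is independent of the policy. Playing the key is optimal at every state of every family.*

*Proof.* Run all lock families from the inside state of layer 1 with the same word. We show by induction that, at layer $h$, exactly one of the families $0,\dots,h-1$ is inside, together with all families $j\ge h$. This holds at $h=1$.

If $u_h=u_h^*$, the earlier survivor stays and family $h$ leaves. Otherwise the earlier survivor leaves and family $h$ stays. Exactly one family leaves at each step, and one reaches layer $m+1$.

Family 0 reaches that layer exactly when $u=u^*$, and no other lock family collects the reward. From any inside state of family 0, following the key gives return 1. Values in all other families do not depend on the actions. □
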